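\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{a4wide}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\op}{o_{\mathsf{P}}(1)}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ud}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of Wilks' theorem for grouped data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take independent measurements arranged in consecutive blocks, and compute a likelihood ratio (LR) statistic on every window of $G$ adjacent blocks. Dolera, Favaro, Bulgarelli and Aboudan (2018) found that, under the null hypothesis, the joint law of these statistics merges with a multivariate $\chi^2$ law when the block sizes diverge at arbitrary rates. We give a self-contained proof of about a page. It rests on one Taylor expansion, the Cauchy--Schwarz inequality and the ordinary central limit theorem, and it needs neither a limit law nor a rate for maximum likelihood estimators. The original proof relies on the consistency of these estimators, a hypothesis which the original statement omits. We assume a weak form of it, and we show by an example that the statement is false without it.
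\end{abstract}


\section{Introduction}

Suppose that independent and identically distributed (iid) measurements are recorded over $P$ units of time, and let $X^{(p)}_1, \dots, X^{(p)}_{n_p}$ be the block collected in the $p$-th unit. Their common density $f(\cdot;\theta_0)$, with respect to a $\sigma$-finite measure $\nu$, belongs to a model $\{f(\cdot;\theta) : \theta \in \Theta\}$ with $\Theta$ open in $\reals^d$. The hypothesis under test is $H_0 : \theta_0 \in \Theta_0$, where $\Theta_0$ is a sub-manifold of $\Theta$. To detect a short-lived departure from $H_0$, one slides a window of $G$ blocks along the time axis and computes a likelihood ratio (LR) statistic at each position. The theorem of \citet{Wilks} describes these statistics one at a time. Since the windows overlap, calibrating the test requires their joint law.

\citet{DB} studied this law for a flat $\Theta_0$ and convergent overlap proportions, taking the one-sample analysis from the proof of Theorem 22 in \citet{Fer}. The general result is Theorem 2 of \citet{DFBA}, where $\Theta_0$ may be curved and no relation is imposed among the $n_p$'s. Their proof first establishes the joint asymptotic normality of the maximum likelihood estimators (MLEs) of all the windows, and then transfers it to the restricted scores and to the LR statistics. It involves four Taylor expansions, two auxiliary probability metrics and three lemmas on tightness, merging and partitioned matrices.

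A more direct route can be assembled from the theory of \citet{Che}, presented in Chapter 16 of \citet{vdV}, which expresses an LR statistic through a projection of the score. That expansion is usually proved in three steps: one shows that maximizers lie within $O_{\pp}(n^{-1/2})$ of $\theta_0$, replaces the log-likelihood by a quadratic at that scale, and compares the maxima of this quadratic over the rescaled parameter set and over its tangent cone. Lemmas 3.4--3.6 of \citet{EHBA} are a recent and much more general instance.

In this paper the three steps are replaced by one inequality, valid on a ball of fixed radius, and by the evaluation of the likelihood at one explicit point. Two known ideas enter. Enclosing the log-likelihood between two quadratics is the bracketing device of \citet{Spo}. Bounding an LR statistic by maximizing along each direction is familiar from work on mixtures, see \citet{Gas} and \citet{LS}. The expansion itself is classical, and what we offer is a shorter derivation of it and of the grouped theorem. The latter follows in a few lines, because the score of a window is a combination of independent block scores with weights in $[0,1]$.

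One correction to the statement is unavoidable. The proof in \citet{DFBA} uses the consistency of the MLEs as if it followed from the listed regularity conditions. It does not, and under those conditions alone the conclusion can fail. We therefore make this hypothesis explicit, in a weaker form than the one used there.


\section{Methodology}

Fix $1 \leq G \leq P$ and put $M := P-G+1$. For $i = 1, \dots, M$, the $i$-th window is $W_i := \{i, \dots, i+G-1\}$. It holds $N_i := \sum_{p \in W_i} n_p$ observations, and its statistic is
\begin{equation} \label{eq:Xi}
\Xi_i := -2 \log \frac{\sup_{\theta \in \Theta_0} \prod_{p \in W_i} \prod_{j=1}^{n_p} f(X^{(p)}_j;\theta)}{\sup_{\theta \in \Theta} \prod_{p \in W_i} \prod_{j=1}^{n_p} f(X^{(p)}_j;\theta)}\ .
\end{equation}
Write $\eta_{n_1, \dots, n_P}$ for the law of $(\Xi_1, \dots, \Xi_M)$. The overlaps are recorded by the matrix $\mathrm{R}_M$ with entries
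$$
\rho_{i,j} := \frac{1}{\sqrt{N_i N_j}} \sum_{p \in W_i \cap W_j} n_p\ .
$$
Let $\chi^2_{M,r}(\mathrm{R}_M)$ be the law of $(|Z_1|^2, \dots, |Z_M|^2)$, where $Z_1, \dots, Z_M$ are centered, jointly Gaussian vectors of $\reals^r$ with $\mathsf{Cov}(Z_i, Z_j) = \rho_{i,j}\, \Id$. Laws on $\reals^M$ are compared in the L\'evy--Prokhorov distance $D_M$. The proof of the main theorem uses only that $D_M$ is a metric for weak convergence \citep[Section 11.3]{Dud}.

The regularity conditions of \citet{DFBA} are the following:
\begin{enumerate}
\item[C1)] $\theta \mapsto f(x;\theta)$ is of class $C^2$ for every $x$;
\item[C2)] the set $\{x : f(x;\theta) > 0\}$ is the same for all $\theta$, and its complement is $\nu$-null;
\item[C3)] if $T$ is integrable under every law of the model, then $\int T(x) f(x;\theta) \nu(\ud x)$ can be differentiated twice under the integral sign;
\item[C4)] on some ball around any $\theta_0$, the second derivatives of $\theta \mapsto \log f(x;\theta)$ are dominated by a function of $x$ which is integrable under $f(\cdot;\theta_0)$;
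\item[C5)] the information matrix $\mathrm{I}(\theta) := -\ee_{\theta}[\nabla^2 \log f(X;\theta)]$ is positive definite for every $\theta$;
\item[C6)] distinct parameters give distinct laws;
\item[C7)] for all large sample sizes, a measurable maximizer of the likelihood over $\Theta$ exists.
\end{enumerate}
To state the consistency hypothesis, let $X_1, X_2, \dots$ be iid with density $f(\cdot;\theta_0)$, let $B_{\delta}$ be the open ball of radius $\delta$ around $\theta_0$, and set
$$
\ell_n(\theta) := \sum_{j=1}^n \log \frac{f(X_j;\theta)}{f(X_j;\theta_0)}\ , \qquad L_n(A) := 2 \sup_{\theta \in A} \ell_n(\theta)\ .
$$
Call a set $A \subset \Theta$ containing $\theta_0$ \emph{localizing} if $L_n(A) = L_n(A \cap B_{\delta}) + \op$ for every small $\delta > 0$. We require that
\begin{enumerate}
\item[C8)] $\Theta$ and $\Theta_0$ are localizing.
\end{enumerate}
If an MLE over $A$ is consistent, then $A$ is localizing, since the two suprema agree whenever that MLE falls in $B_{\delta}$. \citet{DFBA} assert consistency over $\Theta$ at the start of the proof of their Theorem 1. They use consistency over $\Theta_0$ in the proof of their Theorem 2, when they flatten $\Theta_0$ locally and replace averaged Hessians by $-\mathrm{I}(\theta_0)$. Both are explicit hypotheses in the usual one-sample theorem; see Definition 2.1 and Theorem 2.6 of \citet{Drt}.

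Sub-manifolds are understood to be embedded and of class $C^1$. We set $\Xi_i := 0$ if a supremum in \eqref{eq:Xi} is infinite. For large samples this event is excluded by C7), and under C8) its probability tends to zero in any case.

\begin{theorem} \label{thm:wilks}
Let $\Theta_0$ be a sub-manifold of $\Theta$ of dimension $s < d$, let $\theta_0 \in \Theta_0$, and put $r := d-s$. Under C1)--C5) and C8),
\begin{equation} \label{eq:wilks}
D_M\big(\eta_{n_1, \dots, n_P};\ \chi^2_{M,r}(\mathrm{R}_M)\big) \rightarrow 0 \qquad \text{as } \min_p n_p \rightarrow +\infty\ .
\end{equation}
\end{theorem}

The next result explains the status of C8). It plays no part in the proof of Theorem \ref{thm:wilks}.

\begin{proposition} \label{prop:c8}
Let $\Theta_0$ and $\theta_0$ be as in Theorem \ref{thm:wilks}.
\begin{enumerate}
\item[i)] There is a model satisfying C1)--C7), with $\Theta$ a half-plane and $\Theta_0$ a line, for which \eqref{eq:wilks} fails at some $\theta_0 \in \Theta_0$, whatever $P$ and $G$ are.
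\item[ii)] If C1)--C7) hold and one of $\Theta$, $\Theta_0$ is localizing, then \eqref{eq:wilks} holds if and only if the other is localizing too.
\item[iii)] Under C1)--C5) alone, \eqref{eq:wilks} holds when both suprema in \eqref{eq:Xi} are restricted to a sufficiently small fixed ball around $\theta_0$.
\end{enumerate}
\end{proposition}

By point ii), among the regular models whose unrestricted MLE is consistent, as \citet{DFBA} take it to be, Theorem \ref{thm:wilks} covers every case in which their conclusion is true.


\section{Discussion}

The proof is short for three reasons. First, the two suprema in \eqref{eq:Xi} are handled by the same lemma, in coordinates where the information is the identity. Their difference is then given by Pythagoras' theorem, and no partitioned matrix appears. Second, the Taylor remainder and the bending of $\Theta_0$ are both kept as relative errors. They only perturb the coefficients of a quadratic in one real variable, whose maximum is explicit, so we never have to find out at which scale the maximizer lies. Third, the window weights range over a compact set, which reduces merging to ordinary weak convergence.

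The argument uses C3) only for $T \equiv 1$. It does not use that the windows are intervals, so the $W_i$'s may be any fixed non-empty sets of blocks. It gives no rate of convergence in \eqref{eq:wilks}, nor does the original proof.

The example in Proposition \ref{prop:c8} adapts the known effect of a self-intersection on LR asymptotics; compare the nodal cubic in Example 1.1 of \citet{Drt}. We cut a spiral at its first double point. The model is then identified, but parameters near the boundary of $\Theta$ still imitate $\theta_0$.


\section{Proofs}

The affine change of parameter $\theta \mapsto \mathrm{I}(\theta_0)^{1/2}(\theta - \theta_0)$ preserves the hypotheses and the statistics, so we assume $\theta_0 = 0$ and $\mathrm{I}(\theta_0) = \Id$. By C2) we may assume $f > 0$. The suprema below are measurable, because by continuity they can be taken over countable sets. Put $\psi(x) := \nabla \log f(x;0)$ and $\mathrm{H}(x;\theta) := \nabla^2 \log f(x;\theta)$. Differentiating $\int f \,\ud\nu = 1$ once and twice gives $\ee[\psi(X_1)] = 0$ and $\mathsf{Cov}(\psi(X_1)) = -\ee[\mathrm{H}(X_1;0)] = \Id$. In particular, the normalized score
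$$
S_n := \frac{1}{\sqrt{n}} \sum_{j=1}^n \psi(X_j)
$$
is bounded in probability. One lemma is needed.

\begin{lemma} \label{lm:sup}
Assume C1)--C5). Let $A$ be a localizing sub-manifold of $\Theta$, of any dimension up to $d$, and let $\Pi$ be the orthogonal projection onto its tangent space $V$ at $0$. Then $L_n(A) = |\Pi S_n|^2 + \op$.
\end{lemma}

\noindent \textbf{Proof of Lemma \ref{lm:sup}}.
Near $0$, the set $A$ is a graph over $V$: it consists of the points $v + g(v)$ with $v \in V$ small, where $g(v) \in V^{\perp}$ and $g(v) = o(|v|)$. Let $w_{\delta}(x) := \sup_{\theta \in B_{\delta}} \|\mathrm{H}(x;\theta) - \mathrm{H}(x;0)\|$, in the operator norm. By C1), C4) and dominated convergence, $\ee[w_{\delta}(X_1)] \rightarrow 0$ as $\delta \rightarrow 0$. Given $\varepsilon \in (0, 1/2]$, we can therefore fix $\delta$ so small that $\overline{B}_{\delta} \subset \Theta$,
$$
\ee[w_{\delta}(X_1)] < \varepsilon \qquad \text{and} \qquad |\theta - \Pi\theta| \leq \varepsilon |\theta| \quad \text{for all } \theta \in A \cap B_{\delta}\ .
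$$
By the law of large numbers,
$$
\sup_{\theta \in B_{\delta}} \Big\| \frac1n \nabla^2 \ell_n(\theta) + \Id \Big\| \leq \frac1n \sum_{j=1}^n w_{\delta}(X_j) + \Big\| \frac1n \sum_{j=1}^n \mathrm{H}(X_j;0) + \Id \Big\| < \varepsilon
$$
with probability tending to one. On this event, Taylor's formula gives
\begin{equation} \label{eq:taylor}
\big|\, 2\ell_n(h/\sqrt{n}) - 2\, h \cdot S_n + |h|^2 \,\big| \leq \varepsilon |h|^2 \qquad \text{for all } |h| < \delta\sqrt{n}\ .
\end{equation}

If $h/\sqrt{n} \in A \cap B_{\delta}$, then $h \cdot S_n = h \cdot \Pi S_n + (h - \Pi h) \cdot S_n \leq |h| \,(|\Pi S_n| + \varepsilon |S_n|)$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:taylor}, with $t = |h|$, yields
\begin{equation} \label{eq:upper}
L_n(A \cap B_{\delta}) \leq \max_{t \geq 0} \Big\{ 2t \big(|\Pi S_n| + \varepsilon |S_n|\big) - (1-\varepsilon) t^2 \Big\} = \frac{(|\Pi S_n| + \varepsilon |S_n|)^2}{1-\varepsilon}\ .
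\end{equation}

In the other direction, take $h_n := \Pi S_n + \sqrt{n}\, g(\Pi S_n/\sqrt{n})$. Since $S_n$ is bounded in probability, $h_n/\sqrt{n}$ is a well-defined point of $A \cap B_{\delta}$ with probability tending to one, and $h_n = \Pi S_n + \op$. Inserting $h_n$ in \eqref{eq:taylor} yields
\begin{equation} \label{eq:lower}
L_n(A \cap B_{\delta}) \geq (1-\varepsilon) |\Pi S_n|^2 + \op\ .
\end{equation}
As $A$ is localizing, \eqref{eq:upper} and \eqref{eq:lower} give $\big| L_n(A) - |\Pi S_n|^2 \big| \leq 7\varepsilon |S_n|^2 + \op$. The lemma follows, because $S_n$ is bounded in probability and $\varepsilon$ is arbitrary. \ \ $\square$

\bigskip

\noindent \textbf{Proof of Theorem \ref{thm:wilks}}.
Let $V$ and $\Pi$ refer to $\Theta_0$. Applying Lemma \ref{lm:sup} to $\Theta$ and to $\Theta_0$, we get
\begin{equation} \label{eq:one}
L_n(\Theta) - L_n(\Theta_0) = |S_n|^2 - |\Pi S_n|^2 + \op = |(\Id - \Pi) S_n|^2 + \op\ .
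\end{equation}
Identify $V^{\perp}$ isometrically with $\reals^r$, and define
$$
Y_p := \frac{1}{\sqrt{n_p}} \sum_{j=1}^{n_p} (\Id - \Pi)\, \psi(X^{(p)}_j)\ , \qquad
a_{i,p} := \sqrt{\frac{n_p}{N_i}}\ \mathbf{1}\{p \in W_i\}\ , \qquad
F(a,y) := \Big( \Big| \sum_{p=1}^P a_{i,p}\, y_p \Big|^2 \Big)_{i=1}^M .
$$
The $i$-th window is an iid sample of size $N_i \rightarrow +\infty$, so \eqref{eq:one} gives $(\Xi_1, \dots, \Xi_M) = F(a,Y) + \op$. By the central limit theorem and the independence of the blocks, $Y = (Y_1, \dots, Y_P)$ converges in law to $Y^* = (Y^*_1, \dots, Y^*_P)$, whose components are independent standard Gaussian vectors of $\reals^r$. Since $\sum_p a_{i,p} a_{j,p} = \rho_{i,j}$, the law of $F(a,Y^*)$ is exactly $\chi^2_{M,r}(\mathrm{R}_M)$.

Every sequence of block sizes with $\min_p n_p \rightarrow +\infty$ has a subsequence along which $a \in [0,1]^{M \times P}$ converges, say to $a^*$. Along it, by Slutsky's theorem and the continuity of $F$, both laws in \eqref{eq:wilks} converge weakly to the law of $F(a^*,Y^*)$, so their distance tends to zero. As the sequence was arbitrary, \eqref{eq:wilks} follows. \ \ $\square$

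\bigskip

This completes the proof of the main theorem. The rest of the section concerns only the role of C8).

\bigskip

\noindent \textbf{Proof of Proposition \ref{prop:c8}}.
Projection on a coordinate does not increase the L\'evy--Prokhorov distance, so \eqref{eq:wilks} implies that $\Xi_1$ converges in law to $\chi^2_r$.

\smallskip

$i)$ Here we drop the normalization of the parameter. Let $c(t) := (t\cos t, t\sin t)$. For $\theta = (t,u)$ in $\Theta := (-\pi/2, +\infty) \times \reals$, let $f(\cdot;\theta)$ be the Gaussian density on $\reals^3$ with mean $(c(t),u)$ and identity covariance. Take $\Theta_0 := \{t = \pi/2\}$ and $\theta_0 := (\pi/2, 0)$. Note that $c(-\pi/2) = c(\pi/2)$ and $c'(\pm\pi/2) = (-\pi/2, \pm 1)$.

Conditions C1) and C2) are clear. The Hessian of $\log f$ is affine in $x$, with coefficients continuous in $\theta$, and $\mathrm{I}(\theta) = \mathrm{diag}(1+t^2, 1)$. This gives C4) and C5). If $T$ is as in C3), the set of $m \in \reals^3$ with $\int |T(x)| e^{m \cdot x - |x|^2/2} \ud x < +\infty$ is convex and contains every $(c(t),u)$. It is thus all of $\reals^3$, and C3) follows by dominated convergence. An equality $c(t) = c(t')$ with $t \neq t'$ would force $t' = -t$, so that $0 < |t| < \pi/2$, and also $t \cos t = 0$. This is impossible, so C6) holds.

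For C7), write the sample mean as $(\bar{x}, \bar{u}) \in \reals^2 \times \reals$. Take $u = \bar{u}$, and let $t$ be the least minimizer of $|\bar{x} - c(t)|$ over $[-\pi/2, +\infty)$. It exists because $|c(t)| = |t|$, and it is lower semicontinuous in $\bar{x}$, hence measurable. Replacing the value $-\pi/2$ by $\pi/2$ gives an MLE in $\Theta$.

For a window of size $n$, the statistic $\Xi_1$ has the law of
$$
\xi_n := |U|^2 - \inf_{t > -\pi/2} \big| U - \sqrt{n}\,\big(c(t) - c(\pi/2)\big) \big|^2\ ,
$$
where $U$ is standard Gaussian in $\reals^2$. Let $e_{\pm}$ be the unit vector in the direction of $c'(\pm\pi/2)$. Choose $t = \pi/2 + \tau/\sqrt{n}$ with $\tau \in \reals$, or $t = -\pi/2 + \tau/\sqrt{n}$ with $\tau > 0$. Letting $n \rightarrow +\infty$ and optimizing over $\tau$, we obtain
$$
\liminf_n \xi_n \geq \max\big\{ |U \cdot e_+|,\ U \cdot e_- \big\}^2\ .
$$
By Fatou's lemma,
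$$
\liminf_n \pp[\xi_n > 1] \geq \pp\big[\,|U \cdot e_+| > 1\,\big] + \pp\big[\,|U \cdot e_+| \leq 1,\ U \cdot e_- > 1\,\big]\ .
$$
The first term is the mass that $\chi^2_1$ gives to $(1,+\infty)$. The second is positive, because $e_+$ and $e_-$ are linearly independent. Thus $\Xi_1$ does not converge in law to $\chi^2_1$.

\smallskip

$ii)$ Sufficiency is Theorem \ref{thm:wilks}. For necessity, write $\Pi_A$ for the projection associated with $A \in \{\Theta, \Theta_0\}$. The derivation of \eqref{eq:lower} does not require $A$ to be localizing, and it allows $\varepsilon$ and $\delta$ to be arbitrarily small. Hence, for both sets and every $\delta > 0$,
\begin{equation} \label{eq:free}
L_n(A) \geq L_n(A \cap B_{\delta}) \geq |\Pi_A S_n|^2 + \op\ .
\end{equation}
If \eqref{eq:wilks} holds, then $\Delta_n := L_n(\Theta) - L_n(\Theta_0)$ and $Q_n := |S_n|^2 - |\Pi_{\Theta_0} S_n|^2$ both converge in law to $\chi^2_r$. Apply Lemma \ref{lm:sup} to the localizing set and \eqref{eq:free} to the other. This shows that $\Delta_n - Q_n$ has a fixed sign up to a term $\op$. The same is true of the bounded variable $\arctan \Delta_n - \arctan Q_n$, whose mean tends to zero, so this variable tends to zero in $L^1$. Since $Q_n$ is bounded in probability, $\Delta_n - Q_n = \op$. Therefore $L_n(A) = |\Pi_A S_n|^2 + \op$ also for the other set, which is then localizing by \eqref{eq:free}.

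\smallskip

$iii)$ Let $\delta_1$ be any radius small enough for the derivation of \eqref{eq:taylor} with $\varepsilon = 1/2$. With probability tending to one,
$$
2\ell_n(h/\sqrt{n}) \leq 2|h|\,|S_n| - |h|^2/2 < 0 = \ell_n(0) \qquad \text{whenever } 4|S_n| < |h| < \delta_1\sqrt{n}\ .
$$
Since $S_n/\sqrt{n} = \op$, the sub-manifolds $B_{\delta_1}$ and $\Theta_0 \cap B_{\delta_1}$ are localizing. They have the same tangent spaces at $0$ as $\Theta$ and $\Theta_0$, so the proof of Theorem \ref{thm:wilks} applies to them unchanged. \ \ $\square$


\end{document}
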